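# The Minimax Regret of Client Selection under Arbitrary Fairness Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning server selects $k$ of $K$ unreliable clients per round and must give each client probability at least $\sigma_t$ in round $t$. Huang, Lin, Shen, Li and Zomaya bounded the regret of this problem by $2\sqrt{K\ln K\sum_t(k-K\sigma_t)}$. We determine the minimax regret up to universal constants for all $K$, $k$, horizons and quota schedules, against a benchmark that includes every fixed allocation and every priority order of the clients. The new bound always removes the factor $\sqrt{\ln K}$ and can be smaller by a factor of order $\sqrt K$. For one play and a constant quota, it closes the logarithmic gap in the known bounds for $\varepsilon$-greedy policy sets. It also shows that reordering a schedule can change the minimax regret by a factor of order $\ln\ln K$, and by no more.

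## I. Introduction

### A. Background

Clients in federated learning may fail to return their updates. A server gains updates by favoring reliable clients, but it then neglects the data of the others. Huang et al. [1] model this conflict as an adversarial bandit with multiple plays, in which every selection probability must exceed a *fairness quota* $\sigma_t$. Their main theorem gives the algorithm E3CS the guarantee
$$R_T\le 2\sqrt{K\ln K\textstyle\sum_{t=1}^T(k-K\sigma_t)}.\tag{1}$$

### B. Motivations

A quota has two effects. It reduces the probability mass that the server can misplace, and it forces the server to observe every client. Bound (1) does not fully exploit the second effect, and it comes with no lower bound.

The benchmark also needs care. In [1] it has the form $\sigma_t+(k-K\sigma_t)q^*_{i,t}$, and the proof uses one vector $q^*$ in all rounds. We call this a *fixed share*. Some restriction is necessary: with $K=2$, $k=1$, no quota and fair coin outcomes, the per-round optimum beats every policy by $T/4$ in expectation.

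However, when the quota varies, a fixed share can be linearly worse than filling the clients in order of reliability. We therefore compete with fixed shares and priority orders together.

### C. Contributions

- We define an explicit function $\Gamma$ of the schedule and give an algorithm with regret $O(\Gamma)$. It always holds that $\Gamma\le4\sqrt{K\sum_t(k-K\sigma_t)}$.
- We prove that every policy has worst-case regret $\Omega(\Gamma)$, with no condition on the horizon or the schedule. For constant quotas, for $k=1$, and for every schedule tested in [1], this holds against fixed shares alone.
- We derive the rate for constant quotas in closed form and determine how much the order of the quotas can matter.

## II. Related Works

### A. Bandits with Multiple Plays

E3CS extends Exp3 [2] and its multiple-play version [3]. Without a quota, the long-horizon minimax regret is of order $\sqrt{kKT}$ for $k\le K/2$ [4], [5]. For $k>K/2$ it is of order $(K-k)\sqrt{T\ln(K/(K-k))}$ [6]. These rates are the case $\sigma_t=0$ of our theorem.

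### B. Minimum Selection Probabilities

Chen et al. [7] study a probability floor in single-play contextual bandits. The closest work is that of Eldowa, Cesa-Bianchi, Metelli and Restelli [8], [9]. Their $\varepsilon$-greedy policy set is our problem with $k=1$ and constant $\varepsilon=1-K\sigma$. For long horizons they prove the bounds $O(\varepsilon\sqrt{KT\ln K})$ and $\Omega(\varepsilon\sqrt{KT})$. We show that neither is tight in general.

### C. Techniques

We use Tsallis regularization [10], with an exponent tuned to a logarithmic ratio as in [11]. Regularizing the complement when $k>K/2$ is an idea from [6]. Chaining under partial feedback appears in [12], and the design of algorithms from backward potentials appears in [13]. Our lower bounds start from two standard constructions, hidden biased coins [2] and pure noise [14].

The new ingredients are a regularizer computed by a small dynamic program, a chaining argument over quota values, and a lower bound that accumulates across all scales of a schedule.

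## III. Problem Formulation

### A. Basic Assumptions

**Selection.** Fix $1\le k<K$ and put $\rho=k/K$. As in [1], the schedule $\sigma_1,\dots,\sigma_T\in[0,\rho]$ is an input. Unknown outcomes $x_t\in[0,1]^K$ are fixed in advance.

A policy maps the observed history to a distribution over $k$-element sets. It draws a set $A_t$ and observes $x_{i,t}$ for $i\in A_t$. The conditional inclusion probabilities must satisfy $p_{i,t}\ge\sigma_t$.

Every $p\in[0,1]^K$ with sum $k$ is realized exactly by systematic sampling [15]. Place intervals of lengths $p_i$ end to end, and select those containing $U,U+1,\dots,U+k-1$, where $U$ is uniform on $[0,1)$.

**Normalization.** Let $c_t=1-\sigma_t$ and $r_t=(k-K\sigma_t)/c_t\in[0,k]$. The feasible vectors are
$$p_t=\sigma_t\mathbf 1+c_tu_t,\qquad u_t\in[0,1]^K,\quad \textstyle\sum_iu_{i,t}=r_t .$$
Direct calculation gives
$$c_t=\frac{K-k}{K-r_t},\qquad \sigma_t=\frac{k-r_t}{K-r_t},\qquad \max\{\sigma_t,u_{i,t}\}\le p_{i,t}\le\rho+u_{i,t}.\tag{2}$$

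**Allocation rules.** A *rule* is a coordinatewise nondecreasing map $v:[0,K]\to[0,1]^K$ with $\sum_iv_i(s)=s$ and with $v(s)=s\,v(1)$ for $s\le1$. It plays $u_t=v(r_t)$. There are two main examples.

- A *priority rule* orders the clients and sets $v_i(s)=\min\{1,(s-\mathrm{pos}(i)+1)_+\}$.
- A *fixed share* is a probability vector $q$ with $\bar rq_i\le1$, where $\bar r=\max\{1,r_1,\dots,r_T\}$. It sets $v(s)=sq$ on $[0,\bar r]$ and continues linearly to $v(K)=\mathbf 1$.

### B. Complexity of a Schedule

Rounds with $r_t=0$ offer no choice and are left out of the following definitions. For the others, put
$$n_t=\min\{r_t,K-r_t\},\qquad w_t=c_tn_t=\min\{k-K\sigma_t,\,K-k\},$$
$$L_t=1+\ln\min\{k/n_t,\,K\}.$$

A round is on the *low side* if $r_t\le K/2$ and on the *high side* otherwise. We partition the rounds into *classes*.

- The *light class* contains the rounds with $r_t<1$. It lies on the low side and has index $a=-1$.
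- For each side and each integer $a\ge0$, the rounds with $2^a\le n_t<2^{a+1}$ form a *heavy class* of index $a$.

High rounds have $n_t\ge K-k\ge1$, so every round is covered. For a class $S$, call $\epsilon\in[0,1]^S$ *admissible* if
$$\rho\sum_{s\in S,\ s\le t}\epsilon_s^2\le L_t\qquad\text{whenever }\epsilon_t>0 .$$
The admissible set is a finite union of compact sets. Define
$$\Gamma(S)=\max_{\epsilon\text{ admissible}}\sum_{t\in S}w_t\epsilon_t,\qquad \Gamma=\sum_S\Gamma(S).$$
Informally, $\epsilon_t$ is the advantage of a hidden reliable client, and $L_t$ is the information that may leak before the server can find that client.

## IV. Solution and Algorithms

### A. Preliminary Introduction to the Regularized Leader

Each class $S$ has its own learner. Number its rounds $1,\dots,\tau$. The learner has a polytope $\mathcal Y$, loss estimates $g_t$, and nonnegative concave functions $F_t(y)=\sum_eF_{e,t}(y_e)$. It computes
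$$y_t\in\arg\min_{y\in\mathcal Y}\Big\langle y,\sum_{s<t}g_s\Big\rangle-F_{t+1}(y).\tag{3}$$
The loss estimates are built from
$$\hat x_{i,t}=\frac{\mathbb I\{i\in A_t\}\,x_{i,t}}{p_{i,t}},\qquad \hat\ell_{i,t}=\frac{\mathbb I\{i\in A_t\}(1-x_{i,t})}{p_{i,t}}.$$

### B. Regularization under Fairness Constraints

**The light class.** Let $J=\lfloor\log_2(1+\ln K)\rfloor$. Set $W_{j,\tau+1}=W_{J+1,t}=0$ and $d_{j,t}=W_{j,t}-W_{j+1,t}$. For $0\le j\le J$, compute backward in time
$$W_{j,t}=W_{j,t+1}+\mathbb I\{2^j\le L_t\}\max_{0\le\epsilon\le1}\big(w_t\epsilon-\rho2^{-j}d_{j,t+1}\epsilon^2\big).\tag{4}$$
Write $W=W_{0,1}$ and $G_j(z)=(1+z)^{1-2^{-j-2}}$. Use $\mathcal Y=\{y\in[0,\infty)^K:\sum_iy_i=K\}$ and
$$F_{i,t}(z)=2W\sqrt z+20\sum_{j=0}^Jd_{j,t}G_j(z),\qquad g_t=w_t\hat\ell_t,\qquad u_t=\frac{r_t}{K}y_t .$$

**A heavy class.** Put $N=2^a$, $\bar c=\max_{t\in S}c_t$ and $L_S=1+\ln(k/N)$. If $\tau<L_S/\rho$, select uniformly. Otherwise proceed as follows.

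Let $\delta_l=N2^{-l}$ for $0\le l\le\lceil\log_2\tau\rceil$. Put $s_t=r_t$ on the low side and $s_t=k-r_t$ on the high side, so that $0\le s_t<2N$. For an integer $j\ge0$, round $t$ *uses the block* $[2j\delta_l,(2j+1)\delta_l]$ if $(2j+1)\delta_l\le s_t<(2j+2)\delta_l$. By binary expansion, the blocks used in round $t$ tile $[0,s_t]$ except for a final interval shorter than $N/\tau$.

Each block $D=[s,s']$ that is used at least once has $K$ coordinates:
$$y_D(v)=v(s')-v(s)\ \text{ (low side)},\qquad y_D(v)=v(k-s)-v(k-s')\ \text{ (high side)}.$$
On the high side we add the *base coordinates* $b(v)=v(k)$. Let $\mathcal Y$ be the image of the set of all rules in these coordinates. It is a polytope, because only finitely many values of $v$ matter and they can be interpolated linearly. The learner chooses a rule $v$ with image $y_t$ and plays $u_t=v(r_t)$.

Let $M=K$ on the low side and $M=2N$ on the high side. For a block $D$ of length $\delta$ that is used $\tau_D$ times, set
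$$\beta=\frac1{2+\ln(k/\delta)},\qquad \gamma_D=\min_{t\text{ uses }D}\max\{\delta,k-r_t\},\qquad \lambda_D=\bar c\sqrt{\frac{eM\tau_D}{\beta\gamma_D}} .$$
Each coordinate of $D$ has regularizer $\lambda_D(\delta/K)^\beta y^{1-\beta}$. In rounds that use $D$, its loss estimate is $c_t\hat\ell_t$ on the low side and $c_t\hat x_t$ on the high side. In other rounds it is zero.

Each base coordinate has regularizer $\lambda H(b_i)$, where $H$ is the binary entropy in nats and $\lambda=2\bar c\sqrt{\tau/L_S}$. Its loss estimate is $c_t\hat\ell_{i,t}$ if currently $b_i\le1/2$, and $c_t(1-\hat x_{i,t})$ otherwise.

### C. Algorithm

**Algorithm 1: Quota-Aware Client Selection (QACS).**

1. Form the classes and compute their regularizers from the schedule.
2. In round $t$, obtain $u_t$ from the learner of its class. If $r_t=0$, take $u_t=0$.
3. Draw $A_t$ with inclusion probabilities $\sigma_t\mathbf 1+c_tu_t$.
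4. Pass the loss estimates to that learner and return to step 2.

Each round requires at most one convex program, of size polynomial in $K$ and $T$.

### D. Theoretical Regret Guarantee

**Definition 1 (Regret).** The regret of a policy against a rule $v^*$ is the expected shortfall in successful participations,
$$R_T(v^*)=\mathbb E\sum_{t=1}^Tc_t\langle v^*(r_t)-u_t,\,x_t\rangle .$$

**Theorem 1 (Minimax regret).** *There is a universal constant $C$ such that the following hold for all $1\le k<K$, all $T$ and all schedules.*

1. *QACS satisfies $R_T(v^*)\le C\,\Gamma$ for all outcomes and all rules $v^*$.*
2. *For every policy there are outcomes in $\{0,1\}$ and a priority rule $v^*$ with $R_T(v^*)\ge\Gamma/C$.*

*Proof.* Part 1 is proved in Appendix A and part 2 in Appendix B. ∎

**Corollary 1 (Closed forms).** *With $\nu=\max_tn_t/k\in(0,1]$,*
$$\Gamma\le4\sqrt{\nu\ln(e/\nu)\,K\textstyle\sum_tw_t}\le4\sqrt{K\textstyle\sum_t(k-K\sigma_t)}.$$
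*For a constant quota $\sigma<k/K$, with the index $t$ dropped,*
$$\Gamma=\min\{k-K\sigma,\,K-k\}\cdot\min\Big\{T,\sqrt{TKL/k}\Big\}.$$

**Corollary 2 (Effect of order).** *Permuting a schedule changes the minimax regret by a factor $O(\ln\ln K)$ as $K\to\infty$. For $k=1$, some schedule and its reversal differ by a factor $\Omega(\ln\ln K)$.*

Both corollaries are proved in Appendix C.

*Remark.* Part 1 covers fixed shares, so it improves the order of (1) for every schedule. Suppose that $\max\{1,r_t\}$ is the same in all rounds with $r_t>0$. Then every priority rule plays exactly as some fixed share does, and part 2 also holds against fixed shares. For other schedules we claim part 2 only against priority rules. We have not optimized $C$, and the value from the lower bound is large.

## V. Examples

The comparisons below follow from Corollary 1. We report no experiments, and we assume that the horizon is long enough for the square-root term to be the smaller one.

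**The schedules of [1].** Let $k\le K/2$ and $\sigma=\alpha k/K$ with $\alpha<1$. The minimax regret is
$$\Theta\Big((1-\alpha)\sqrt{kKT\big(1+\ln\min\{\tfrac1{1-\alpha},K\}\big)}\Big),$$
whereas (1) gives $2\sqrt{(1-\alpha)kKT\ln K}$. The schedule that jumps from $0$ to $k/K$ after $T/4$ rounds has minimax regret $\Theta(\sqrt{kKT})$.

**Nearly uniform selection.** If $k=K/2\ge2$ and $k-K\sigma=1$, the minimax regret is $\Theta(\sqrt{T\ln K})$. Bound (1) is larger by a factor of order $\sqrt K$.

**One play.** For the $\varepsilon$-greedy policies of [8], [9], the minimax regret is
$$\Theta\Big(\varepsilon\sqrt{KT\,(1+\ln\min\{1/\varepsilon,K\})}\Big).$$
At $\varepsilon=1/\ln K$ this lies strictly between the orders of their two bounds.

## VI. Conclusion and Future Prospect

The quantity $\Gamma$ gives the minimax regret of fair client selection for every quota schedule, up to universal constants. Two questions remain. One is the cost of learning the schedule online. The other is the exact rate against fixed shares alone when $\max\{1,r_t\}$ varies, since the server can then concentrate its selection more than the benchmark can.

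## References

[1] T. Huang, W. Lin, L. Shen, K. Li, A. Y. Zomaya, "Stochastic client selection for federated learning with volatile clients," arXiv:2011.08756.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[3] T. Uchiya, A. Nakamura, M. Kudo, "Algorithms for adversarial bandit problems with multiple plays," ALT, 2010.

[4] J.-Y. Audibert, S. Bubeck, G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, 2014.

[5] T. Lattimore, B. Kveton, S. Li, C. Szepesvári, "TopRank: A practical algorithm for online stochastic ranking," NeurIPS, 2018.

[6] J. Zimmert, H. Luo, C.-Y. Wei, "Beating stochastic and adversarial semi-bandits optimally and simultaneously," ICML, 2019.

[7] Y. Chen, A. Cuellar, H. Luo, J. Modi, H. Nemlekar, S. Nikolaidis, "Fair contextual multi-armed bandits: Theory and experiments," UAI, 2020.

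[8] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli, "Information-theoretic regret bounds for bandits with fixed expert advice," arXiv:2303.08102.

[9] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli, "Information capacity regret bounds for bandits with mediator feedback," arXiv:2402.10282.

[10] J.-Y. Audibert, S. Bubeck, "Minimax policies for adversarial and stochastic bandits," COLT, 2009.

[11] K. Eldowa, E. Esposito, T. Cesari, N. Cesa-Bianchi, "On the minimax regret for online learning with feedback graphs," arXiv:2305.15383.

[12] N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz, "Algorithmic chaining and the role of partial feedback in online nonparametric learning," COLT, 2017.

[13] A. Rakhlin, O. Shamir, K. Sridharan, "Relax and randomize: From value to algorithms," NeurIPS, 2012.

[14] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, M. K. Warmuth, "How to use expert advice," *J. ACM*, 1997.

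[15] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, 1949.

## Appendix A: Proof of the Upper Bound

### A. Preliminary Facts

Write $\mathbb E_t$ for expectation given the history before round $t$. Base coordinates have domain $[0,1]$, and all other coordinates have domain $[0,\infty)$.

The uniform rule $v(s)=s\mathbf 1/K$ gives a point of $\mathcal Y$ whose coordinates are interior to their domains. Each regularizer has infinite slope at the endpoints of its domain. Hence the coordinates of $y_t$ are interior too.

It follows that $p_{i,t}>0$. In the light class $\sigma_t>0$. In a low heavy class every round uses the block $[0,N]$. In a high class either $\sigma_t>0$ or $u_t=b$.

**Fact 1 (Regularized leader).** For a coordinate $e$, write $f=F_{e,t+1}$, $z=y_{e,t}$ and $g=g_{e,t}$. Define
$$V_e(y)=f(z)+f'(z)(y-z)-f(y),\qquad \Delta_{e,t}=\sup_y\{(z-y)g-V_e(y)\}.$$
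Then for every $y^*\in\mathcal Y$,
$$\sum_t\langle y_t-y^*,g_t\rangle\le\max_{\mathcal Y}F_1+\sum_t\Big[\sum_e\Delta_{e,t}-(F_t-F_{t+1})(y_t)\Big].$$

*Proof.* Let $Q_t=\sum_{s<t}g_s$ and $\Phi_t=\min_{\mathcal Y}\{\langle y,Q_t\rangle-F_t(y)\}$. First-order optimality in (3) gives, for $y\in\mathcal Y$,
$$\langle y,Q_t\rangle-F_{t+1}(y)\ge\langle y_t,Q_t\rangle-F_{t+1}(y_t)+\sum_eV_e(y_e).$$
Add $\langle y,g_t\rangle$, minimize over $y$, and use $\Phi_t\le\langle y_t,Q_t\rangle-F_t(y_t)$. This yields
$$\Phi_{t+1}-\Phi_t\ge\langle y_t,g_t\rangle-\sum_e\Delta_{e,t}+(F_t-F_{t+1})(y_t).$$
Now sum over $t$, using $\Phi_1=-\max F_1$ and $\Phi_{\tau+1}\le\langle y^*,Q_{\tau+1}\rangle$. ∎

**Fact 2 (Stability).** If $g\ge0$ and $|f''|$ is nonincreasing, then $\Delta_{e,t}\le\min\{zg,\ g^2/(2|f''(z)|)\}$.

Indeed, only $0\le y\le z$ matters in the supremum, and there $V_e(y)\ge|f''(z)|(z-y)^2/2$.

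**Fact 3.** For $w>0$ and $d\ge0$, with $w^2/0=\infty$,
$$\max_{0\le\epsilon\le1}(w\epsilon-d\epsilon^2)\ge\tfrac14\min\{w,w^2/d\}.$$
To see this, take $\epsilon=\frac12\min\{1,w/d\}$.

**Fact 4 (Heavy classes).** Let $U_S=\bar cN\min\{\tau,\sqrt{\tau L_S/\rho}\}$. Then $U_S/3\le\Gamma(S)\le2U_S$.

*Proof.* By (2), $c_t$ varies by at most a factor of 2 within $S$. Thus $\bar cN/2\le w_t\le2\bar cN$. Also $L_S/2\le L_t\le L_S$. The constant vector $\epsilon_t=\min\{1,\sqrt{L_S/(2\rho\tau)}\}$ is admissible and gives the lower bound. The upper bound follows from $\epsilon_t\le1$ and Cauchy–Schwarz. ∎

### B. The Light Class

**Claim 1.** *All $d_{j,t}$ are nonnegative, and $W\le4\Gamma(S)$.*

*Proof.* Clearly $d_{J,t}\ge0$. For $j<J$ we use backward induction. If $2^{j+1}>L_t$, then $W_{j+1,t}=W_{j+1,t+1}\le W_{j,t+1}\le W_{j,t}$. Otherwise, taking $\epsilon=1$ in (4) gives $W_{j,t}\ge W_{j+1,t+1}+w_t\ge W_{j+1,t}$.

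Next consider a Markov chain of levels with $j_1=0$. In round $t$, let $\epsilon_t$ be a maximizer in (4) at level $j_t$, or $0$ if $2^{j_t}>L_t$. The chain moves up one level with probability $\eta_t=\rho2^{-j_t}\epsilon_t^2$ and otherwise stays. By (4), $W=\mathbb E\sum_tw_t\epsilon_t$.

Let $Y_t=\sum_{s\ge t}\eta_s\mathbb I\{j_s=j_t\}$. Given $j_1,\dots,j_t$, its mean is the probability of ever leaving level $j_t$, which is at most 1. *Keep* round $t$ if $Y_t\le2$. Markov's inequality gives
$$\mathbb E\sum_{t\text{ kept}}w_t\epsilon_t\ge W/2 .$$

On any path, the first kept round at level $j$ shows that the kept rounds at that level have $\rho\sum\epsilon_s^2\le2^{j+1}$. So if $t$ is kept and $\epsilon_t>0$, then
$$\rho\sum_{s\le t,\ s\text{ kept}}\epsilon_s^2\le2^{j_t+2}\le4L_t .$$
Hence the vector $\frac12\epsilon_t\mathbb I\{t\text{ kept}\}$ is admissible on every path, and $W/2\le2\Gamma(S)$. ∎

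**Claim 2.** *The regret on the light class is at most $50W$.*

*Proof.* With $y^*=Kv^*(1)$, this regret equals $\frac1K\mathbb E\sum_t\langle y_t-y^*,g_t\rangle$. We apply Fact 1.

Concavity and $G_j(1)\le2$ give $\max F_1\le42KW$. With $G_{-1}=0$, summation by parts gives
$$F_{i,t}-F_{i,t+1}=20\sum_{j=0}^J(W_{j,t}-W_{j,t+1})(G_j-G_{j-1}),\tag{5}$$
and every term is nonnegative.

Fix $i$ and $t$, and write $z=y_{i,t}$, $p=p_{i,t}$ and $f=F_{i,t+1}$. By Fact 2,
$$\mathbb E_t\Delta_{i,t}\le\min\Big\{w_tz,\ \frac{w_t^2}{2p|f''(z)|}\Big\}.\tag{6}$$
The probability $p=\sigma_t+w_tz/K$ is affine and increasing in $z$, and it equals $\rho$ at $z=1$. Thus $p\ge\rho\min\{1,z\}$.

*Case 1: $1\le z\le(k/r_t)^2$.* Since also $z\le K$, we have $\ln(1+z)\le2L_t$. Take the least $j\ge0$ with $\ln(1+z)\le2^{j+2}$. Then $2^j\le L_t$.

Put $\omega=G_j(z)/(1+z)\ge e^{-1}$. If $j\ge1$, then $\omega\le e^{-1/2}$ and $G_{j-1}(z)=(1+z)\omega^2$. For $j=0$ and for $j\ge1$ we obtain
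$$(G_j-G_{j-1})(z)\ge\frac{1+z}5,\qquad |G_j''(z)|\ge\frac{2^{-j}}{15(1+z)}.$$
Using (6), and then Fact 3 with (4) and (5),
$$\mathbb E_t\Delta_{i,t}\le(1+z)\min\Big\{w_t,\frac{2^jw_t^2}{\rho\,d_{j,t+1}}\Big\}\le(F_{i,t}-F_{i,t+1})(z).$$
These coordinates therefore contribute at most zero in Fact 1.

*Case 2: all other $z$.* If $z<1$, then $p\ge\rho z$. If $z>(k/r_t)^2$, then $p\ge r_tz/K\ge\rho\sqrt z$. Either way, $z^{3/2}/p\le(1+z)/\rho$.

Since $|f''(z)|\ge Wz^{-3/2}/2$ and $d_{0,t+1}\le W$, inequality (6) and Fact 3 give
$$\mathbb E_t\Delta_{i,t}\le(1+z)\min\Big\{w_t,\frac{w_t^2}{\rho W}\Big\}\le4(1+z)(W_{0,t}-W_{0,t+1}).$$
The sum over $i$ and $t$ is at most $8KW$. Adding $42KW$ and dividing by $K$ proves the claim. ∎

### C. The Heavy Classes

**Claim 3.** *The regret on a heavy class is $O(U_S)$.*

*Proof.* The regret of one round is at most $c_t\min\{r_t,K-r_t\}\le2\bar cN$. This settles the case $\tau<L_S/\rho$, so assume $\tau\ge L_S/\rho$.

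On the low side, $v(r_t)$ is the sum of the used vectors $y_D(v)$ and a nonnegative remainder of mass at most $N/\tau$. On the high side, $v(k)-v(r_t)$ has this form. Let $y^*$ be the image of $v^*$. All rules have the same total mass at each argument, and the estimates are unbiased. Hence the regret on $S$ is at most
$$\mathbb E\sum_t\langle y_t-y^*,g_t\rangle+\bar cN .$$
The regularizer does not depend on $t$. We bound the contributions to Fact 1 block by block.

**One block.** Let $D$ have length $\delta$. Its coordinates $y_i$ sum to $\delta$, so its regularizer is at most $\lambda_D\delta$. In a round that uses $D$, Fact 2 and $\beta\le1/2$ give
$$\sum_i\mathbb E_t\Delta_{(D,i),t}\le\frac{\bar c^2}{\lambda_D\beta}\,\Sigma,\qquad \Sigma=\sum_i\frac{y_i(Ky_i/\delta)^\beta}{p_{i,t}}.$$
With $\gamma=k-r_t$, we show that $\Sigma\le e\delta M/\max\{\delta,\gamma\}$.

- On the low side with $\gamma<\delta$, use $p_{i,t}\ge y_i$. Jensen's inequality gives $\Sigma\le K$.
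- On the low side with $\gamma\ge\delta$, (2) gives $p_{i,t}\ge(\gamma/K)^{1-\beta}y_i^\beta$. Hence $\Sigma\le(\delta K/\gamma)(\gamma/\delta)^\beta\le e\delta K/\gamma$.
- On the high side, $\gamma=s_t\ge\delta$ and $p_{i,t}\ge\sigma_t\ge\gamma/(2N)$. Also $y_i\le1$ and $K<2k$, so $(Ky_i/\delta)^\beta\le e$.

By the choice of $\lambda_D$, the block contributes at most
$$2\bar c\,\delta\sqrt{eM\tau_D/(\beta\gamma_D)}.\tag{7}$$

**All blocks.** There are at most $2^l$ blocks of length $\delta=\delta_l$, and their counts $\tau_D$ sum to at most $\tau$. Rounds that use different such blocks have values of $k-r_t$ more than $\delta$ apart. The $j$-th smallest $\gamma_D$ is therefore at least $j\delta/2$, so $\sum_D1/\gamma_D\le2(l+1)/\delta$. We deduce that
$$M\sum_D\frac1{\gamma_D}\le\frac{8(l+1)N}{\rho\delta}.$$
On the high side, and on the low side with $4N>k$, this follows from $M\le4N/\rho$. On the low side with $4N\le k$, it follows instead from $\gamma_D\ge k/2$.

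Now apply Cauchy–Schwarz to (7) at each length, and use $1/\beta\le(l+2)L_S$. All blocks together contribute at most
$$2\bar cN\sqrt{\tau L_S/\rho}\ \sum_{l\ge0}\sqrt{8e(l+1)(l+2)2^{-l}}=O(U_S).$$

**Base coordinates.** Since $K-k\le2N<K<2k$, their regularizer is at most
$$\lambda(K-k)\ln\frac{eK}{K-k}\le2\lambda NL_S .$$
Put $\theta=g/\lambda$. For a coordinate with value $b$,
$$\Delta/\lambda=\ln(1-b+be^{-\theta})+b\theta=\ln\big(b+(1-b)e^{\theta}\big)-(1-b)\theta .$$
If $b\le1/2$, then $\theta\ge0$ and the first expression is at most $b\theta^2$. If $b>1/2$, then $\theta\le1$ and the second is at most $(1-b)\theta^2$. Both estimates satisfy $\mathbb E_tg^2\le\bar c^2/p_{i,t}$. So the expected sum of these terms in round $t$ is at most
$$\frac{2\bar c^2}{\lambda}\sum_i\frac{b_i(1-b_i)}{p_{i,t}}.$$

Split $b_i=u_{i,t}+(b_i-u_{i,t})$. By (2), the second parts are nonnegative and sum to $k-r_t=\sigma_tn_t$. Use $p_{i,t}\ge u_{i,t}$ for the first parts and $p_{i,t}\ge\sigma_t$ for the second, which vanish if $\sigma_t=0$. The sum over $i$ is then at most $(K-k)+n_t\le4N$.

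The base coordinates thus contribute at most $2\lambda NL_S+8N\bar c^2\tau/\lambda=8\bar cN\sqrt{\tau L_S}\le8U_S$. ∎

### D. Combining the Bounds

Claims 1 and 2 bound the regret on the light class by $200\,\Gamma(S)$. Claim 3 and Fact 4 bound it by $O(\Gamma(S))$ on each heavy class. Summing over the classes proves part 1 of Theorem 1. ∎

## Appendix B: Proof of the Lower Bound

Fix a policy and, for each class, an admissible $\epsilon$ attaining $\Gamma(S)$. We construct random outcomes and a random priority rule, independent of the policy's randomness, with expected regret $\Omega(\Gamma)$. Some realization then has at least this regret. Put $\rho_0=10^{-7}$ and $\kappa=10^{-4}$.

### A. Preliminary Facts

Consider the nonempty classes $S_a$ of one side, and set $\pi_a=2^a/(8K)\le1/16$. For $t\in S_a$, the definitions give
$$h_t:=K\pi_a\min\{1,n_t\}\ge n_t/16,\qquad e^{L_t}\le1/\pi_a.\tag{8}$$

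Suppose we have independent *marks* $m_{i,a}\in\{0,1\}$ with $0<\mathbb P(m_{i,a}=1)\le\pi_a$. Order the clients by the smallest index at which they are marked. Put unmarked clients last and break ties by label. Let $v^*$ be the resulting priority rule.

**Fact 5.** For $t\in S_a$, we have $\mathbb E[v_i^*(n_t)\mid m_{i,a}=1]\ge\frac34\min\{1,n_t\}$.

*Proof.* The number of other clients with a mark of index at most $a$ is independent of $m_{i,a}$ and has mean at most $2^a/4$. With probability at least $3/4$ it is less than $2^a$. Client $i$ then has position at most $\max\{1,2^a\}$, so $v_i^*(n_t)=\min\{1,n_t\}$. ∎

### B. The Case $\rho\le\rho_0$

All rounds are low, so $n_t=r_t$. Draw each mark with probability $\pi_a$. Given the marks, draw independent signs $\xi_{i,t}\in\{\pm1\}$ with mean $\kappa\epsilon_tm_{i,a}$ for $t\in S_a$, and with mean zero if $r_t=0$. Put $x_{i,t}=(1+\xi_{i,t})/2$.

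The expected regret of a round $t\in S_a$ is
$$\frac{c_t\kappa\epsilon_t}2\Big(\mathbb E\sum_im_{i,a}v_i^*(r_t)-\mathbb E\sum_im_{i,a}u_{i,t}\Big).\tag{9}$$
By Fact 5, the first expectation is at least $3h_t/4$. We show that the second is at most $h_t/2$ whenever $\epsilon_t>0$.

**Change of measure.** Fix $a$. In the formulas below, set $\epsilon_s=0$ outside $S_a$, and let $B_t=\rho\sum_{s\le t}\epsilon_s^2$. Let $\mathbb P_i^1$ and $\mathbb P_i^0$ be the laws conditioned on $m_{i,a}=1$ and $m_{i,a}=0$. Let $\mathcal F_t$ be generated by the history through round $t$ and all the other marks. On $\mathcal F_t$,
$$\frac{d\mathbb P_i^1}{d\mathbb P_i^0}=\Lambda_{i,t}=\prod_{s\le t:\ i\in A_s}(1+\kappa\epsilon_s\xi_{i,s}).$$

Let $\zeta_i$ be the first $t$ with $\Lambda_{i,t}>24e^{B_t/2}$, or $\infty$ if there is none. Both $u_{i,t}$ and the event $\{\zeta_i\ge t\}$ are determined before round $t$. Moreover $\mathbb E_i^0u_{i,t}\le2\,\mathbb Eu_{i,t}$. Hence
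$$\sum_i\mathbb E_i^1\big[u_{i,t}\mathbb I\{\zeta_i\ge t\}\big]\le48e^{B_t/2}r_t.\tag{10}$$

**Marked clients are rarely detected.** Let $X_i=\kappa^2\sum_t\epsilon_t^2u_{i,t}\mathbb I\{\zeta_i\ge t\}$. When $\epsilon_t>0$, admissibility gives $r_t/k\le e^{1-B_t}$. By (10),
$$\frac1K\sum_i\mathbb E_i^1X_i\le48e\kappa^2\sum_t(B_t-B_{t-1})e^{-B_t/2}\le96e\kappa^2 .$$

Under $\mathbb P_i^1$, the conditional mean of $\Lambda_{i,t}/\Lambda_{i,t-1}$ is $1+p_{i,t}\kappa^2\epsilon_t^2$. Since $p_{i,t}\le\rho+u_{i,t}$, the process
$$\Lambda_{i,t}\exp\Big(-\kappa^2B_t-\kappa^2\sum_{s\le t}\epsilon_s^2u_{i,s}\Big)$$
is a nonnegative supermartingale starting at 1. If $\zeta_i\le T$ and $X_i\le1$, it exceeds $24/e$ at time $\zeta_i$. Optional stopping and Markov's inequality give
$$\frac1K\sum_i\mathbb P_i^1(\zeta_i\le T)\le\frac e{24}+96e\kappa^2\le\frac14.\tag{11}$$

**The policy's mass on marked clients.** Let $\epsilon_t>0$. Then $e^{B_t}\le1/\pi_a$ by (8). Combining (10), (11) and $u_{i,t}\le\min\{1,r_t\}$ gives
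$$\mathbb E\sum_im_{i,a}u_{i,t}=\pi_a\sum_i\mathbb E_i^1u_{i,t}\le48\sqrt{\pi_a}\,r_t+\frac{h_t}4\le\frac{h_t}2 .$$
The last step uses $\pi_a\le\rho_0/8$ and $h_t\ge r_t/16$.

So (9) is at least $\kappa w_t\epsilon_t/128$, and the total expected regret is at least $\kappa\Gamma/128$.

### C. The Case $\rho>\rho_0$

Choose a side whose classes contribute at least $\Gamma/2$. Draw all $\xi_{i,t}$ as independent uniform signs. For the classes of the chosen side, let
$$\Lambda_{i,a}=\prod_{t\in S_a}(1+\kappa\epsilon_t\xi_{i,t}).$$
Given the signs, draw the marks independently with probabilities $\min\{1,\pi_a\Lambda_{i,a}\}$. The pairs $(m_{i,a},(\xi_{i,t})_{t\in S_a})$ are independent across $(i,a)$. Since $\mathbb E\Lambda_{i,a}=1$, we have $\mathbb P(m_{i,a}=1)\le\pi_a$, so Fact 5 applies.

Admissibility, (8) and $\kappa^2\le\rho/2$ give
$$\mathbb E\Lambda_{i,a}^2\le\exp\Big(\kappa^2\sum_{t\in S_a}\epsilon_t^2\Big)\le\pi_a^{-1/2}.$$

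Fix $t\in S_a$, and let $\Lambda'$ be the product with the factor of round $t$ removed. Average over $\xi_{i,t}$ first. The resulting difference is always nonnegative, and the truncation is inactive when $2\pi_a\Lambda'\le1$. Therefore
$$\mathbb E[\xi_{i,t}m_{i,a}]\ge\pi_a\kappa\epsilon_t\,\mathbb E\big[\Lambda'\,\mathbb I\{2\pi_a\Lambda'\le1\}\big]\ge\pi_a\kappa\epsilon_t\big(1-2\pi_a\mathbb E\Lambda'^2\big)\ge\frac{\pi_a\kappa\epsilon_t}2 .$$
The left side is the same for all $i$.

The rule $v^*$ depends only on the marks, so independence gives
$$\mathbb E[v_i^*(n_t)\xi_{i,t}]=\Big(\mathbb E[v_i^*(n_t)\mid m_{i,a}=1]-\mathbb E[v_i^*(n_t)\mid m_{i,a}=0]\Big)\,\mathbb E[\xi_{i,t}m_{i,a}].$$
By Fact 5 and $\pi_a\le1/16$, the differences in parentheses sum over $i$ to at least
$$\tfrac34K\min\{1,n_t\}-\tfrac{16}{15}n_t\ge\tfrac15K\min\{1,n_t\},$$
where we used $n_t\le\frac K2\min\{1,n_t\}$. By (8),
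$$\mathbb E\langle v^*(n_t),\xi_t\rangle\ge\kappa n_t\epsilon_t/160 .$$

If the chosen side is low, take $x=(1+\xi)/2$ and the rule $v^*$. If it is high, take $x=(1-\xi)/2$ and the reversed order, whose rule is $s\mapsto\mathbf 1-v^*(K-s)$.

The policy earns $k/2$ per round in expectation. The rule earns $k/2+\frac{c_t}2\mathbb E\langle v^*(n_t),\xi_t\rangle$ in rounds of the chosen side. It earns $k/2$ in the remaining rounds, whose signs are independent of it. The total expected regret is at least $\kappa\Gamma/640$.

### D. Combining the Bounds

In both cases the expected regret is at least $\kappa\Gamma/640$. This proves part 2 of Theorem 1. ∎

## Appendix C: Proofs of the Corollaries

### A. Corollary 1

Group the rounds by side and by $a=\lfloor\log_2n_t\rfloor$, now allowing every negative $a$. Each group lies within one class. On a group, an admissible $\epsilon$ satisfies $\rho\sum\epsilon_t^2\le\ell_a:=1+\ln(k/2^a)$, and $w_t\le2^{a+1}$. By Cauchy–Schwarz, the group contributes at most
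$$\Big(2^{a+1}\ell_a\,\rho^{-1}\sum_{t\in\text{group}}w_t\Big)^{1/2}.$$

The function $s\ln(ek/s)$ increases on $(0,k]$. Hence the sum of $2^{a+1}\ell_a$ over all nonempty groups is at most
$$4\nu k\sum_{j\ge0}2^{-j}\big(\ln(e/\nu)+j\ln2\big)\le16\nu k\ln(e/\nu).$$
A second application of Cauchy–Schwarz gives the first inequality. The second follows from $\nu\ln(e/\nu)\le1$.

For a constant quota there is one class, and the only constraint is $\rho\sum_t\epsilon_t^2\le L$. A constant $\epsilon$ is optimal, which gives the stated formula. ∎

### B. Corollary 2

By Fact 4, reordering changes each heavy term by at most a constant factor. For the light class, let $H_j$ be the maximum of $\sum w_t\epsilon_t$ over $\epsilon\in[0,1]^S$ supported on $\{t:2^j\le L_t<2^{j+1}\}$ with $\rho\sum\epsilon_t^2\le2^j$. These numbers do not depend on the order, and
$$\max_jH_j\le\Gamma(S)\le\sqrt2\sum_{j=0}^JH_j .$$
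So reordering changes $\Gamma$ by a factor $O(J+1)=O(\ln\ln K)$.

For the example, let $k=1$ and form phases $j=1,\dots,J$ with $r=e^{1-2^j}$. Phase $j$ is light and has $L=2^j$. Let $w_{(j)}\le e^{1-2^j}$ be its value of $w_t$, and give it $T_j=\lceil K2^{-j}w_{(j)}^{-2}\rceil$ rounds. Then
$$K2^{-j}\le T_jw_{(j)}^2\le2K2^{-j}.$$

In the order $1,\dots,J$, the quota increases. Take $\epsilon_t^2=K2^{j-1}/T_j\le1$ in phase $j$. This vector is admissible, and each phase contributes at least $K/\sqrt2$. Hence $\Gamma\ge JK/\sqrt2$.

In the reverse order, take a nonzero admissible $\epsilon$, and let $j_0$ be the phase of its last nonzero entry. Only phases $j\ge j_0$ contribute, and $\sum_t\epsilon_t^2\le K2^{j_0}$. Cauchy–Schwarz gives
$$\sum_tw_t\epsilon_t\le\sqrt{K2^{j_0}\cdot4K2^{-j_0}}=2K .$$
The two values of $\Gamma$ differ by a factor $\Omega(\ln\ln K)$, and Theorem 1 transfers this to the minimax regret. ∎
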